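# On the √p Rule for a Bounded Mean under Spherically Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location vector in a ball of radius $m$ in $\mathbb R^p$ is estimated under squared error loss, the error $Z$ having a known spherically symmetric law. For standard normal errors, Marchand and Perron proved that the Bayes estimator $\delta_{BU}$ for the uniform prior on the boundary is minimax when $m\le\sqrt p$. We determine how far this extends. Suppose only that $\sigma^{-2}=E\|Z\|^{-2}$ is finite. For $p\ge3$, $\delta_{BU}$ is minimax whenever $m/\sigma$ is below an absolute constant, while no such constant exists for $p=1,2$. The best constant in dimension $p$ tends to $0.6506\ldots$. For log-concave spherical errors with identity covariance, $m\le\sqrt p$ remains sufficient in all large dimensions, and the smallest and largest cutoff points are asymptotic to $1.0605\ldots\sqrt p$ and $1.2496\ldots\sqrt p$.

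*AMS subject classifications.* 62C20, 62F10, 62F15, 62F30

*Keywords and phrases:* Minimax estimator, restricted parameter space, spherical symmetry, log-concavity, least favourable prior

## 1 Introduction

We observe $X=\theta+Z$ in $\mathbb R^p$, where $\|\theta\|\le m$ and $Z$ has a known spherically symmetric law, and estimate $\theta$ with loss $\|\delta-\theta\|^2$. Let $\delta_{BU}$ be the posterior mean for the uniform prior on $\{\|\theta\|=m\}$. Define the cutoff point $m_0(Z)$ as the supremum of those $m\ge0$ such that $\delta_{BU}$ is minimax for every radius in $(0,m]$.

For $Z\sim N_p(0,I_p)$, the cutoff was computed by Casella and Strawderman (1981) for $p=1$ and by Berry (1990) for $p=2,3$. Marchand and Perron (2002) proved that $m_0\ge\sqrt p$ for all $p$, and that $m_0/\sqrt p\to\kappa\approx1.1510$. Later work on the normal model treats the analogous cutoff for channel capacity (Dytso, Al, Poor and Shamai, 2019) and the number of spheres in the least favourable prior (Barletta and Dytso, 2026).

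Less is known for other errors. DasGupta (1985) obtains boundary minimaxity under regularity conditions, for a parameter space whose size depends on the model. Marchand and Perron (2005) and Marchand and Payandeh Najafabadi (2010) give dominance results for spherical laws. We know of no earlier bound on $m_0(Z)$ that is uniform over all spherical laws, or over the log-concave ones. The normal argument does not carry over, since it uses Bessel function inequalities and Berry's reduction of the maximum risk to the centre and the boundary.

Put $\sigma(Z)=(E\|Z\|^{-2})^{-1/2}$, which equals $\sqrt{p-2}$ in the normal case with $p\ge3$. Let
$$c_*(p)=\inf_Z\ m_0(Z)/\sigma(Z),$$
the infimum being over all spherical laws with $E\|Z\|^{-2}<\infty$. No density or other moment is assumed. We prove the following.

(i) $c_*(p)>0$ if and only if $p\ge3$ (Theorem 4).

(ii) $c_*(p)\to\kappa_*\approx0.6506$ (Theorem 9), where $\kappa_*^2$ is the root in $(0,1)$ of
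$$u(1+u)(3-u)^2=4.\tag{1}$$

(iii) Over log-concave spherical densities with identity covariance, the infimum and supremum of $m_0(Z)/\sqrt p$ tend to $\kappa_-\approx1.0605$ and $\kappa_+\approx1.2496$ (Theorem 13), where
$$\sqrt{1+\kappa_-^{-2}}-1=\kappa_-\sqrt{\kappa_-^2-1},\qquad \kappa_+^2(1+\kappa_+^2)=4.\tag{2}$$

Minimaxity is exact throughout; only the cutoff points are described asymptotically. Since $\kappa_->1$, the $\sqrt p$ rule holds for the whole log-concave class in high dimension. On the other hand, contaminating the normal law with probability $1/p$ can destroy it (Remark 11). The scale $\sigma$ is familiar from Stein estimation, where it governs the shrinkage that is safe for every spherical law (Brandwein, 1979).

## 2 Preliminaries and a Lower Bound for $c_*(p)$

We rescale so that $m=1$, and take $p\ge2$ unless stated otherwise. Let $\mu$ be the law of $\|Z\|$, and write $r$ for a value of $\|Z\|$. Throughout,
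$$\lambda=\|\theta\|,\qquad d=1-\lambda^2,\qquad u=r^{-2},\qquad a=\frac d{2r},\qquad \tau(y,r)=\frac{y-1-r^2}{2r}.$$
Let $T$ be a coordinate of a uniform point on the unit sphere. Its density is $q(t)=q(0)(1-t^2)^{(p-3)/2}$ on $(-1,1)$, with $q(0)\le\sqrt p$ and $ET^2=1/p$. Given $\|Z\|=r$, the variable $Y=\|X\|^2$ satisfies
$$Y=\lambda^2+r^2+2\lambda rT,\qquad \theta'X=\tfrac12(Y+\lambda^2-r^2),\qquad \tau(Y,r)=\lambda T-a.\tag{3}$$
We also use
$$Q(y,r)=4r^2(1-\tau^2)=4y-(y+1-r^2)^2=\{r^2-(\sqrt y-1)^2\}\{(\sqrt y+1)^2-r^2\}.\tag{4}$$

Under the boundary prior, $Y$ has density $f(y)=\int q(\tau(y,r))(2r)^{-1}\mu(\mathrm dr)$. Where $0<f(y)<\infty$, the posterior law of $\|Z\|$ is
$$\Pi_y(\mathrm dr)=\frac{q(\tau(y,r))}{2rf(y)}\,\mu(\mathrm dr)\ \propto\ r^{2-p}Q(y,r)^{(p-3)/2}\,1\{Q>0\}\,\mu(\mathrm dr).\tag{5}$$
With $w(y)=\int r^2\,\Pi_y(\mathrm dr)$, symmetry and (3) give
$$\delta_{BU}(x)=\xi(y)\,\frac xy,\qquad y=\|x\|^2,\qquad \xi(y)=\tfrac12\{y+1-w(y)\}.\tag{6}$$
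For other $y$ we set $\xi=0$ and $\delta_{BU}=0$. None of our counterexamples exploits this convention. In all cases $|\xi(y)|\le\sqrt y$.

Put $\zeta=\xi(y)-1-r\tau(y,r)$, which equals $\{r^2-w(y)\}/2$ wherever $\Pi_y$ is defined. Splitting $\theta$ into components orthogonal and parallel to $X$, we write the loss as $L_\lambda=A_\lambda+H_\lambda\le4$, where
$$A_\lambda=\lambda^2-\frac{(\theta'X)^2}Y=\frac{\lambda^2r^2(1-T^2)}Y,\qquad H_\lambda=\frac{(\xi-\theta'X)^2}Y=\frac{(\zeta+d/2)^2}Y.\tag{7}$$
For fixed $r$, (3) makes these functions of $y$, or equivalently of $\tau$. As such,
$$L_\lambda-L_1=-d+\frac{d\,\xi}y,\qquad L_1=\frac{r^2(1-\tau^2)+\zeta^2}y.\tag{8}$$

Let $R(\lambda)$ be the risk of $\delta_{BU}$. Let $D_r$ be the conditional risk at $\lambda$ minus the conditional risk at $1$, given $\|Z\|=r$. Thus $R(\lambda)-R(1)=\int D_r\,\mu(\mathrm dr)$.

**Lemma 1.** (a) If $R(\lambda)\le R(1)$ on $[0,1]$, then $\delta_{BU}$ is minimax and its prior is least favourable.

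(b) If $S=E\|Z\|^2<\infty$ and $R(0)>S/(1+S)$, then $\delta_{BU}$ is not minimax.

**Proof.** In (a), the maximum risk equals the Bayes risk. For (b), the estimator $X/(1+S)$ has maximum risk $S/(1+S)$. ∎

For $\lambda>0$, let $q_\lambda$ be the density of $\lambda T-a$.

**Lemma 2.** Let $p\ge3$.

(a) For $\lambda>0$, we have $(q_\lambda-q)_+(\tau)\le d\,q_\lambda(\tau)+\{q(\tau+a)-q(\tau)\}_+$ and $\int(q_\lambda-q)_+\le d(1+\sqrt p/r)$.

(b) For all $\lambda\in[0,1]$, $D_r\le\min\{4,\ 6d(1+\sqrt p/r)\}$.

**Proof.** Since $q$ is symmetric and unimodal, $\lambda q_\lambda(\tau)\le q(\tau+a)$. Also $1-\lambda\le d$ and $\int\{q(\tau+a)-q(\tau)\}_+\mathrm d\tau\le aq(0)$. This proves (a).

The bound $D_r\le4$ is clear, and it settles (b) for $\lambda=0$. For $\lambda>0$,
$$D_r\le4\int(q_\lambda-q)_++\int(L_\lambda-L_1)\min(q_\lambda,q).$$
By (8) and (4), $L_\lambda-L_1\le d/\sqrt y\le d/(r\sqrt{1-\tau^2})$ for $|\tau|<1$. Finally $E(1-T^2)^{-1/2}\le\pi/2$, because $|T|$ is stochastically no larger than a uniform variable on $(0,1)$. ∎

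**Lemma 3.** There is an absolute constant $C$ such that, for $p\ge3$ and $r>0$ in the support of $\mu$,
$$D_r\le d\left(-\tfrac16+C\sqrt p/r\right).$$

**Proof.** For $r<2$ this follows from Lemma 2(b). Let $r\ge2$. For every $\lambda$, we then have $|\tau(Y,r)|<1$ almost surely. On this range of $\tau$, $y>1$ and $0<f(y)<\infty$.

For $y>1$, both $(\sqrt y-1)^2$ and $(\sqrt y+1)^2$ increase with $y$. By (4) and (5), the family $\Pi_y$ has monotone likelihood ratio, so $w$ is nondecreasing. Hence $e(\tau)=\zeta/r$ is nonincreasing on $(-1,1)$. From $|\xi|\le r+1$ we get $|\tau+e(\tau)|\le1+2/r$, and so $|e|\le3$. Extend $e$ to $\mathbb R$ by its limits at $\pm1$.

By (8), uniformly for $|\tau|<1$,
$$L_\lambda-L_1\le-d+2d/r,\qquad L_1=1-\tau^2+e(\tau)^2+O(1/r).$$
The $O(1/r)$ term contributes $O(d\sqrt p/r)$ to $D_r$, by Lemma 2(a) if $\lambda>0$ and trivially if $\lambda=0$. The term $-\tau^2$ contributes $d/p-a^2\le d/3$.

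For the remaining term, put $\phi(t)=e(t-a)$, so that $|\phi(0)|\le1+3/r$. We claim that
$$E\phi(\lambda T)^2-E\phi(T)^2\le\tfrac12(1-\lambda)\phi(0)^2.\tag{9}$$
Replacing $\phi(t)$ by $-\phi(-t)$ if necessary, assume $\phi(0)\ge0$. On $\{T<0\}$ we have $\phi(\lambda T)^2\le\phi(T)^2$. On $\{T>0\}$ the same inequality holds for the negative part of $\phi$. The squared positive part lies in $[0,\phi(0)^2]$ on $[0,\infty)$, and the laws of $\lambda|T|$ and $|T|$ are within $1-\lambda$ in total variation. This proves (9).

Lastly, $E\phi(T)^2-Ee(T)^2\le9aq(0)$. Adding the contributions gives $D_r\le d\{-1+\frac13+\frac12+O(\sqrt p/r)\}$. ∎

**Theorem 4.** $c_*(p)>0$ for every $p\ge3$, and $c_*(1)=c_*(2)=0$.

**Proof.** Let $p\ge3$. Since $E\|Z\|^{-1}\le1/\sigma$, Lemmas 1 and 3 give $c_*(p)\ge1/(6C\sqrt p)$.

Let $p=1$, and let $|Z|$ be uniform on $[K-1,K+1]$ with $K>2$. Then $\delta_{BU}(X)=\operatorname{sign}(X-K\operatorname{sign}X)$ almost surely, so $R(0)=1$. The estimator $X-K\operatorname{sign}X$ has constant risk $1/3$. Thus $m_0(Z)\le1$, while $\sigma\to\infty$ with $K$.

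Let $p=2$. Give $\mu$ masses $1/K$, $1/K$ and $1-2/K$ at $1/2$, $5/4$ and $K$, where $K$ is large. Again $\sigma\to\infty$ with $K$, so it suffices to show that $\delta_{BU}$ is not minimax. At $\lambda=1$ the three ranges of $\|X\|$ are $(1/2,3/2)$, $(1/4,9/4)$ and $(K-1,K+1)$.

Fix $K$ and let $d\downarrow0$. Since $Y$ stays away from zero, (7) gives $D_r=\int H_1(q_\lambda-q)+O(d)$. For $r=K$, the function $H_1$ vanishes. For $r=5/4$, it vanishes outside a compact subinterval of $(-1,1)$, on which $q_\lambda-q=O(d)$. In both cases $D_r=O(d)$.

For $r=1/2$ and $|\tau|<1$, we have $\Pi_y\{5/4\}=O(\sqrt{1-\tau^2})$, so $H_1=O(1-|\tau|)$. Also $q_\lambda-q=O(d(1-|\tau|)^{-3/2})$ for $|\tau|\le1-4d$. Hence $\{|\tau|<1\}$ contributes $O(d)$. The event $\{\tau<-1\}=\{T<-\lambda\}$ has probability of exact order $\sqrt d$. On it, $w=25/16$ and $H_1>1$. Therefore $R(\lambda)>R(1)$ for $\lambda<1$ close to $1$.

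Now $R(\lambda)=\lambda^2/2+O(1/K)$ uniformly, and $R$ is continuous on $(0,1]$. So its maximizers form a compact subset of $(0.9,1)$. Let $\lambda^*$ be the largest, and let $\tilde\delta$ be the projection of $\delta_{BU}$ onto the ball of radius $\lambda^*$. As $\|x\|\downarrow1/2$, we have $\|\delta_{BU}(x)\|\to1$. Hence the risk $\tilde R$ of $\tilde\delta$ is strictly below $R$ at every maximizer. It is also bounded, and continuous on $(0,1]$. For small $t>0$, the estimator $(1-t)\delta_{BU}+t\tilde\delta$ therefore has maximum risk at most $\sup\{(1-t)R+t\tilde R\}<\max R$. ∎

## 3 Limiting Behaviour of $c_*(p)$

Fix $M$, and assume $\int u\,\mu(\mathrm dr)\le M$. In Lemmas 5 to 8, $o(1)$ refers to $p\to\infty$ and is uniform in $\mu$, $r$ and $\lambda$ over the stated ranges. Put $\epsilon=p^{-2/5}$. Then $\epsilon^2\sqrt p$, $q(\epsilon)$ and $P(|T|>\epsilon)$ all tend to zero. Since $E(1-T^2)^{-1}=(p-2)/(p-3)$, we also have
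$$E\left[(1-T^2)^{-1/2};\,|T|>\epsilon\right]\to0.\tag{10}$$

**Lemma 5.** Given $\|Z\|=r$,
$$EA_1-EA_\lambda=d\left\{\frac1{(1+u)(1+\lambda^2u)}+o(1)\right\}.$$

**Proof.** For fixed $T$, the derivative of $A_\lambda$ with respect to $\lambda^2$ is $r^3(1-T^2)(r+\lambda T)/Y^2$. Its modulus is at most $(1-T^2)^{-1/2}$, because $|r+\lambda T|\le\sqrt Y$ and $Y\ge r^2(1-T^2)$. For $|T|\le\epsilon$ it equals $(1+\lambda^2u)^{-2}+O(\epsilon)$. Use (10) and integrate from $\lambda^2$ to $1$. ∎

To control $H_\lambda$ we must locate the posterior for an arbitrary $\mu$. We use a covering argument of the kind found in distribution-free kernel regression (Devroye and Wagner, 1980).

Divide $(0,\infty)$ into intervals $I$ of length $p^{-4}$, and let $I^*$ be the set of points within distance $2$ of $I$. Call $r$ *regular* if $r\ge1/p$ and its interval satisfies
$$\mu(I)>p^{-6}\int_{I^*}(1+1/r')\,\mu(\mathrm dr').$$

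**Lemma 6.** (a) The irregular points have $\mu$-measure $O(p^{-2})$.

(b) Let $p$ be large, $r$ regular, and $|\tau(y,r)|+\epsilon\le t\le1$. Then $f(y)>0$, and a draw $r'$ from $\Pi_y$ satisfies
$$|r'-r|\le2t,\qquad r'\le t+\sqrt{y-1+t^2}\tag{11}$$
with probability at least $1-p^{-2}$. The other values of $r'$ contribute at most $2(1+r)p^{-2}$ in modulus to $\zeta=\frac12\int(r^2-r'^2)\,\Pi_y(\mathrm dr')$. Moreover, $|\zeta|\le3t(1+r)$.

**Proof.** Each point belongs to at most $5p^4$ of the sets $I^*$. With Markov's inequality for $\{r<1/p\}$, this bounds the measure in (a) by $\{5(1+\sqrt M)+M\}p^{-2}$.

For (b), write $\tau=\tau(y,r)$ and $\tau'=\tau(y,r')$. On the interval $I$ containing $r$, we have $r'\le2r$ and
$$|\tau'-\tau|=\frac{|r-r'|\,|2\tau+r+r'|}{2r'}\le\frac\epsilon2.$$
Hence $f(y)\ge q(t-\epsilon/2)\mu(I)/(4r)>0$.

By (4), $\Pi_y$ is carried by $|r'-r|<2$, where $r/r'\le2(1+1/r')$. Regularity now gives
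$$\Pi_y\{|\tau'|>t\}\le4p^6\,\frac{q(t)}{q(t-\epsilon/2)}\le4p^6\left(1-\tfrac34\epsilon^2\right)^{(p-3)/2}\le p^{-2}.$$

Suppose $|\tau'|\le t$. The identity $y-1=r^2+2r\tau=r'^2+2r'\tau'$ yields $|r^2-r'^2|\le2t(r+r')$ and $(r'-t)^2\le y-1+t^2$. These give (11), and also $|r^2-r'^2|/2\le2t(1+r)$. For the other values of $r'$, (4) gives $|r^2-r'^2|/2\le2\sqrt y\le2(1+r)$. ∎

Exact minimaxity requires error terms proportional to $d$ near the boundary. The next lemma supplies them.

**Lemma 7.** For $0<\lambda<1$,
$$R(\lambda)-R(1)\le d\left\{-(1+M)^{-2}+40Md+o(1)\right\}.$$

**Proof.** We first show that, given a regular $r$,
$$EH_\lambda-EH_1\le40d^2u+o(1)\,d(1+u).\tag{12}$$
If $a>1/4$, the left side is at most $4\le16d^2u$. Let $a\le1/4$. The left side is at most
$$\int H_\lambda(q_\lambda-q)_++\int(H_\lambda-H_1)\min(q_\lambda,q).\tag{13}$$

Consider first $|\tau|\le a+\epsilon$, and put $t=a+2\epsilon$. Here $y\ge(1+r)^2/4$, $d/2\le tr$, and $|\zeta|\le3t(1+r)$ by Lemma 6. Therefore
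$$H_\lambda\le64t^2\le32d^2u+512\epsilon^2,\qquad H_\lambda-H_1=\frac{d(2\zeta+d/2)}{2y}\le\frac{14\,d\,t}{1+r}\le7d^2u+28\,d\,\epsilon.$$
By Lemma 2(a), this region contributes at most $39d^2u+512\epsilon^2d(1+\sqrt p/r)+28\,d\,\epsilon$ to (13).

On the region $|\tau|>a+\epsilon$, the pointwise bound in Lemma 2(a) shows that $(q_\lambda-q)_+$ has integral at most $dP(|T|>\epsilon)+aq(\epsilon)$. Also $H_\lambda\le4$ where $q_\lambda>0$. Where both densities are positive, $|\zeta|$ and $|\zeta+d/2|$ are at most $2\sqrt y$, so
$$H_\lambda-H_1\le2d/\sqrt y\le2d(1-\tau^2)^{-1/2}.$$
By (10), this region contributes $o(1)d(1+u)$, and (12) follows.

With Lemma 5, we obtain for regular $r$
$$D_r\le d\{-(1+u)^{-2}+40du+o(1)(1+u)\}.$$
By Lemma 2(b), the same holds for irregular $r$ after adding $7d(1+\sqrt p/r)$. By Lemma 6(a) and the Cauchy–Schwarz inequality, the added term integrates over the irregular points to $O(d/\sqrt p)$. Integrate in $r$ and apply Jensen's inequality. ∎

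**Lemma 8.** Fix $d_0>0$. Suppose that $d\ge d_0$, $r$ is regular, $v:=du\le3.6$, and $|T|\le\epsilon$. Then
$$a\min(1,3-v)-o(1)\ \le\ \frac{\zeta+d/2}r\ \le\ a\max(2,3-v)+o(1).$$

**Proof.** Here $r$ is bounded away from zero, $2a=vr$, and $a^2=dv/4\le0.9$. Apply Lemma 6 with $t=a+2\epsilon$. We have $Y-1+t^2=(r-a)^2+O((1+r)\epsilon)$. Its square root is at most $|r-a|+O(\sqrt\epsilon)$, as one sees by treating $r\le2$ and $r>2$ separately. Thus (11) gives
$$r(1-v)_+-o(1)\le r'\le r\max(1,v-1)+o(1).$$
The quantity to be bounded is the posterior mean of $(r^2-r'^2+d)/(2r)$, which decreases in $r'$. It equals $a$ at $r'=r$ and $a(3-v)$ at $r'=r|1-v|$. When $v\ge1$, it is at most $2a$ at $r'=0$. The values of $r'$ that violate (11) contribute $O(p^{-2})$. ∎

**Theorem 9.** $\lim_{p\to\infty}c_*(p)=\kappa_*$. More precisely:

(a) If $c<\kappa_*$, then for all $p\ge p_0(c)$, every spherical law with $\sigma(Z)>0$ and every $m\le c\,\sigma(Z)$, the risk of $\delta_{BU}$ is largest on the boundary.

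(b) If $\kappa_*<c<1$, there are unimodal spherical densities with $m/\sigma\to c$ for which $\delta_{BU}$ is not minimax when $p$ is large.

**Proof.** (a) Put $\gamma=\kappa_*^2$ and
$$\Psi(v)=\tfrac14v\max(2,3-v)^2,\qquad F(u)=\Psi(u)-\frac1{1+u}.$$
Both functions are increasing, and $F(\gamma)=0$ by (1). The function $F$ is concave on $[0,1]$, with $F(0.424)>0$ and $F'(0.424)>1.6$. Hence $\gamma<0.424$ and $\alpha:=F'(\gamma)>1.6$. Since $F'\le5/4$ on $(1,\infty)$, we have $F(u)\le\alpha(u-\gamma)$ for all $u\ge0$.

After rescaling, $\int u\,\mu(\mathrm dr)\le c^2<\gamma$. Lemma 7 with $M=1$ handles $d\le1/200$. For $d\ge1/200$, we claim that every regular $r$ satisfies
$$D_r\le\frac{d\alpha(u-\gamma)}{1+\lambda^2\gamma}+o(1).\tag{14}$$

If $du>3.6$, the fraction is at least
$$\frac{1.6\,(3.6-\gamma d)}{1+\gamma-\gamma d}\ge\frac{1.6\times3.6}{1.424}>4,$$
so (14) holds.

If $du\le3.6$, then $Y/r^2=1+\lambda^2u+o(1)$ on $\{|T|\le\epsilon\}$. Lemma 8 gives $EH_\lambda\le d\,\Psi(du)/(1+\lambda^2u)+o(1)$. By Lemma 5, $EH_1\ge0$ and $\Psi(du)\le\Psi(u)$,
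$$D_r\le\frac{d\,F(u)}{1+\lambda^2u}+o(1)\le\frac{d\alpha(u-\gamma)}{1+\lambda^2u}+o(1).$$
Replacing $u$ by $\gamma$ in the denominator can only increase the last fraction, whatever the sign of $u-\gamma$. This proves (14).

Integrating, and using $D_r\le4$ and Lemma 6(a) on the irregular points, we get
$$R(\lambda)-R(1)\le\frac{d\alpha(c^2-\gamma)}{1+\lambda^2\gamma}+o(1),$$
which is negative for large $p$.

(b) Let $r_0=1/c$ and fix $r_1\in(r_0-c,r_0)$. Let $Z$ be uniform on the ball of radius $r_0$ with probability $1-1/p$, and uniform on the ball of radius $r_1$ otherwise. Then $E\|Z\|^{-2}\to c^2$ and $E\|Z\|^2\to c^{-2}$. At $\theta=0$, $Y\to r_0^2$ in probability.

The function $r\mapsto\tau(r_0^2,r)$ decreases from $c/2$ to $-c/2$ on $[r_0-c,r_0]$. Hence
$$|\tau(y,r_1)|<|\tau(y,r_0)|<1$$
on a closed neighbourhood of $y=r_0^2$. For such $y$, the posterior of $\theta$ is a mixture of the uniform laws on the caps $\{\theta'x\ge b_i\}$, where $b_i=(y+1-r_i^2)/2\in(0,\sqrt y)$. By (4), their weights are proportional to
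$$r_i^{-p}(1-b_i^2/y)^{p/2}e^{o(p)}=\left\{\frac{1-\tau(y,r_i)^2}y\right\}^{p/2}e^{o(p)}.$$
The cap with $i=1$ thus has weight tending to one, and $\xi(y)\ge b_1-o(1)$. It follows that
$$\liminf_p R(0)\ge c^2(r_0^2+1-r_1^2)^2/4.$$
As $r_1\downarrow r_0-c$, this bound tends to $c^2(3-c^2)^2/4$, which exceeds $1/(1+c^2)$ because $F(c^2)>0$. Choose $r_1$ close to $r_0-c$ and apply Lemma 1(b). ∎

Theorems 4 and 9 together give a bound free of the dimension.

**Corollary 10.** There is an absolute constant $c>0$ such that $\delta_{BU}$ is minimax for every $p\ge3$, every spherical law and every $m$ with $m^2E\|Z\|^{-2}\le c^2$.

**Remark 11 (Contaminated normal errors).** Fix $c$ with $(\sqrt5-1)/2<c^2<1$, and let
$$Z\sim(1-p^{-1})\,N_p(0,I_p)+p^{-1}N_p(0,(1-c^2)I_p).$$
Then $\delta_{BU}$ is not minimax at $m=c\sqrt p$ for large $p$. To see this, rescale to $m=1$. The second component has mass $1/p$, so Lemma 6(a) provides regular points $r\to\sqrt{c^{-2}-1}$. At $\theta=0$ we have $Y\to c^{-2}$ and $\tau(Y,r)\to0$ in probability. Lemma 6(b) then gives $\xi(Y)=1+r\tau+\zeta\to1$. Hence $R(0)\to c^2>1/(1+c^2)$, and Lemma 1(b) applies.

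## 4 Log-Concave Errors and Implications for the Minimax Risk

Let $c_-(p)$ and $c_+(p)$ be the infimum and supremum of $m_0(Z)/\sqrt p$ over log-concave spherical densities with covariance $I_p$. Concentration of $\|Z\|$ for these laws is well known (Bobkov, 2003). We need it in the following form.

**Lemma 12.** If $Z$ has a log-concave spherical density and $p\ge2$, then for some $r_*>0$ the density of $\|Z\|$ is
$$\varphi(r)\,r^{p-1}e^{-(p-1)r/r_*},$$
where $\varphi$ is positive and nondecreasing on $(0,r_*]$ and nonincreasing on $[r_*,\infty)$. As $p\to\infty$, $(\|Z\|/r_*)^{\pm2}\to1$ in $L^1$, uniformly over these laws.

**Proof.** Write the density of $Z$ as $e^{-V(\|z\|)}$, with $V$ convex, nondecreasing and lower semicontinuous. Let $r_*$ minimize $V(r)-(p-1)\log r$. Then $(p-1)/r_*$ is a subgradient of $V$ at $r_*$, which gives the first assertion.

Let $G$ be Gamma with shape $p$ and rate $p-1$. Conditionally on lying on a given side of $1$, the variable $\|Z\|/r_*$ is stochastically closer to $1$ than $G$ is. With $\chi(x)=|x^2-1|+|x^{-2}-1|$, it follows that
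$$E\chi(\|Z\|/r_*)\le\frac{E\chi(G)}{\min\{P(G<1),P(G>1)\}}\to0.\qquad∎$$

**Theorem 13.** $c_-(p)\to\kappa_-$ and $c_+(p)\to\kappa_+$. The first limit is attained by the density proportional to $\exp(-\sqrt{p+1}\,\|z\|)$, and the second by the uniform law on the ball of radius $\sqrt{p+2}$. In particular, for all large $p$, $\delta_{BU}$ is minimax for every $m\le\sqrt p$ and every log-concave spherical density with covariance $I_p$.

**Proof.** *Common setting.* Consider a sequence of such laws, with $p\to\infty$ and $m/\sqrt p\to c\in(0,\sqrt2)$. Rescale to $m=1$, and suppose $\|\theta\|\to\lambda<1$. With $d=1-\lambda^2$ now denoting the limit, put
$$s=c^2,\qquad y=\frac1s+\lambda^2,\qquad h=\sqrt{\frac{sd}{1+s}},\qquad \beta=\sqrt{1+sd-2h}=\sqrt{(1-h)^2+sh^2},\qquad \rho=\frac\beta c.$$
By Lemma 12, $r_*\to1/c$ and $E\|Z\|^{-2}\to s$. In probability, $\|Z\|\to1/c$, $Y\to y$ and $\theta'X\to\lambda^2$.

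Let $N=s\{\xi(Y)-\theta'X\}$. By Lemma 6, $f(Y)>0$ with probability tending to one. Then (6), and Lemma 8 with $v\to sd<2$, give
$$N=h+\tfrac s2\{\rho^2-w(Y)\}+o_P(1),\qquad N\ge\tfrac12sd-o_P(1).\tag{15}$$
We have $H_\lambda=N^2/(s^2Y)\le4$, and $EA_1-EA_\lambda\to h^2/(s^2y)$ by Lemma 5. For $\theta=0$ this limit is $1/(1+s)$, which is also the limit of $S/(1+S)$ in Lemma 1(b). So, for any fixed $\eta>0$:

(A) If $|N|\le h-\eta$ with probability tending to one, then eventually the risk at $\theta$ is less than $R(1)$.

(B) If $\theta=0$ and $N\ge h+\eta$ with probability tending to one, then eventually $\delta_{BU}$ is not minimax.

By (5) and Lemma 12, $\Pi_Y$ has density proportional to $\varphi(r)\,r\,g_p(r)^{p-3}$, where $g_p$ converges uniformly, in probability, to
$$g(r)=Q(y,r)_+^{1/2}\,e^{-cr}.$$
On the interval where it is positive, $g$ is strictly log-concave, since $Q$ is there a product of four positive affine functions of $r$.

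Put $n=s\lambda^2$ and $b=(y+1-\rho^2)/2$. Then $sb=n+h$ and $s^2(y-b^2)=n\beta^2+sh^2>0$. Thus $g(\rho)>0$, and
$$\frac{(\log g)'(\rho)}c=\frac{\rho b}{c(y-b^2)}-1=\frac{n\beta(1-\beta)+h(\beta-sh)}{n\beta^2+sh^2}.\tag{16}$$
The two expressions for $\beta$ show that
$$\beta<1\iff sd(1+s)<4,\qquad \beta^2-s^2h^2=h^2\left\{(1/h-1)^2-s(s-1)\right\}.\tag{17}$$

*Lower bound for $c_-$.* Fix $c_1<\kappa_-$. Suppose that along some sequence with $p\to\infty$ and $m\le c_1\sqrt p$, the risk at an interior point exceeds the boundary risk. Pass to a subsequence on which $m/\sqrt p$ and the rescaled $\|\theta\|$ converge, to $c$ and $\lambda$. Lemma 12 and Theorem 9(a) give $c>0$, and Lemma 7 with $M=2$ gives $\lambda<1$. We are therefore in the common setting.

Since $1/h\ge\sqrt{1+1/s}$ and $c<\kappa_-$, (2) and (17) give $sh<\beta<1$. Hence $\rho<1/c$, and $g'(\rho)>0$ by (16). Choose $\eta>0$ so that $\rho+3\eta<1/c$ and $g'(\rho+3\eta)>0$.

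Compare the posterior masses of $(0,\rho+\eta]$ and $[\rho+2\eta,\rho+3\eta]$. The function $\varphi$ is nondecreasing up to $r_*$, and the supremum of $g$ on the first interval is less than its infimum on the second. So the first mass tends to zero, and $w(Y)\ge(\rho+\eta)^2-o_P(1)$. By (15), (A) applies, a contradiction. Thus $\liminf c_-(p)\ge\kappa_-$.

*Upper bound for $c_-$.* For the exponential density, $\varphi$ is constant, so $\Pi_Y$ concentrates at the maximizer of $g$. Take $\kappa_-<c<\sqrt2$ and $\theta=0$. Then $n=0$ and $\beta<sh$ by (17). By (16), the maximizer is less than $\rho$. Now (15) and (B) show that $\delta_{BU}$ is not minimax for large $p$.

*Upper bound for $c_+$.* Take any sequence of laws, $\kappa_+<c<\sqrt2$ and $\theta=0$. Then $s/2>h$, so the second part of (15) and (B) apply.

*Lower bound for $c_+$.* For the uniform law, $\Pi_Y$ has density proportional to $r\,Q(Y,r)_+^{(p-3)/2}$ on $(0,r_*]$. Repeat the argument for the lower bound on $c_-$, with $c_1<\kappa_+$ and with $Q(y,r)_+^{1/2}$ in place of $g$. We still have $\rho<1/c$ by (17). The derivative at $\rho$ is positive because $b>0$. ∎

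As a check, normal errors replace $e^{-cr}$ in $g$ by $e^{-sr^2/2}$. At $\theta=0$ the derivative at $\rho$ then has the sign of $1-sh$. It vanishes when $s^3=s+1$, which is Marchand and Perron's equation for $\kappa^2$.

We have not computed the dimension from which the $\sqrt p$ rule holds for the whole log-concave class, nor the constant in Corollary 10. Some restriction on $p$ is needed in Theorem 13. For $p=m=1$ and $Z$ uniform on $[-\sqrt3,\sqrt3]$, we have $R(0)=1/\sqrt3$, whereas $X/2$ has maximum risk $1/2$.

**Remark 14 (The minimax risk).** Lemma 5 with $\lambda=0$ gives $EA_1=(1+u)^{-1}+o(1)$, given $\|Z\|=r$. Lemma 6 with $t=2\epsilon$ shows that the unconditional mean of $H_1$ tends to zero. Hence, for fixed $c<\kappa_*$ and uniformly over spherical laws with $m\le c\,\sigma(Z)$, the minimax risk in the original units is
$$(1+o(1))\ E\left[\frac{m^2\|Z\|^2}{m^2+\|Z\|^2}\right]\qquad(p\to\infty).$$
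The same holds for log-concave spherical errors with covariance $I_p$ and $m=c\sqrt p$, for fixed $c<\kappa_-$. In that case the minimax risk divided by $m^2$ tends to $1/(1+c^2)$, the value found by Marchand and Perron (2002) for normal errors.

## References

Barletta, L. & Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Berry, J.C. (1990). Minimax estimation of a bounded normal mean vector. *Journal of Multivariate Analysis*, **35**, 130-139.

Bobkov, S.G. (2003). Spectral gap and concentration for some spherically symmetric probability measures. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, **1807**, 37-43.

Brandwein, A.C. (1979). Minimax estimation of the mean of spherically symmetric distributions under general quadratic loss. *Journal of Multivariate Analysis*, **9**, 579-588.

Casella, G. & Strawderman, W.E. (1981). Estimating a bounded normal mean. *Annals of Statistics*, **9**, 870-878.

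DasGupta, A. (1985). Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set. *Sankhyā Ser. A*, **47**, 326-332.

Devroye, L. & Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, **8**, 231-239.

Dytso, A., Al, M., Poor, H.V. & Shamai, S. (2019). On the capacity of the peak power constrained vector Gaussian channel: an estimation theoretic perspective. *IEEE Transactions on Information Theory*, **65**; arXiv:1804.08524.

Marchand, É. & Payandeh Najafabadi, A.T. (2010). Improving on minimum risk equivariant and linear minimax estimators of bounded multivariate location parameters. *REVSTAT*, **8**(2).

Marchand, É. & Perron, F. (2002). On the minimax estimator of a bounded normal mean. *Statistics and Probability Letters*, **58**, 327-333. (Report CRM-2756, 2001.)

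Marchand, É. & Perron, F. (2005). Improving on the MLE of a bounded location parameter for spherical distributions. *Journal of Multivariate Analysis*, **92**, 227-238.
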